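\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\hspace*{1.5em}}
\newenvironment{protocol}[1]
  {\par\bigskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
  {\par\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Prediction with secretive expert evaluators' advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study binary prediction with the advice of $N$ experts
  who judge the learner by loss functions that they do not disclose.
  We construct a deterministic forecasting algorithm
  whose regret after any number $T$ of steps is at most $(\ln N+10\,T^{1/3})/\eta$
  for all $\eta>0$ and all $\eta$-mixable proper loss functions at once.
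  The best earlier bound, due to Liu, Luo, and Ratliff,
  is $T^{1/3}(\ln N)^{2/3}/\eta$ times a polylogarithmic factor in $T$.
  In our bound the coefficient of $\ln N$ is optimal,
  and the second term is optimal up to a constant factor.
  The bound follows from a theorem that contains
  Chernov and Vovk's theorem on expert evaluators as a special case.
  We also show that their bound $\ln(MN)$ for $M$ known loss functions
  is optimal up to an additive constant, which answers their open question,
  and that with three outcomes secret mixable loss functions force linear regret.
\end{abstract}

\section{Introduction}

A learner observes bits $\omega_1,\omega_2,\ldots$ one at a time.
Before $\omega_t$ is shown, he hears the predictions $\gamma^1_t,\ldots,\gamma^N_t$
of $N$ experts and makes a prediction $\pi_t$ of his own.
Nothing is assumed about the origin of the bits.
The learner wants to have a small regret against every expert,
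the regret being the excess of his cumulative loss over the expert's.

The regret depends on how the loss is measured,
and different users of the same predictions may measure it differently.
Chernov and Vovk \cite{CV} let each expert announce a loss function at each step.
They proved that, if these loss functions are proper and $\eta$-mixable,
the learner can keep all regrets below $(\ln N)/\eta$,
just as if there were a single loss function.
For $M$ loss functions applied to all the experts they obtained $(\ln MN)/\eta$,
and they asked whether this dependence on $M$ is the right one.

Their method needs to know the loss functions.
If an evaluator keeps his loss function secret, or chooses it after the game,
the learner has to do well under all loss functions simultaneously.
This task is now called omniprediction \cite{GKRSW,GJRR,OKK}.
For the class of all mixable proper loss functions
it was recently studied by Liu, Luo, and Ratliff \cite{LLR}.
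They found a randomized strategy with regret $T^{1/3}(\ln N)^{2/3}/\eta$,
up to a polylogarithmic factor in $T$,
and proved that the order $T^{1/3}$ is unavoidable for two experts.

This paper shows that the cost of not knowing the best expert
and the cost of not knowing the loss function add rather than multiply.
We obtain the bound $(\ln N+10\,T^{1/3})/\eta$
by a deterministic strategy that does not need to know $T$,
and we prove a lower bound of the same form.
In particular, secrecy is asymptotically free once $\ln N$ is much larger than $T^{1/3}$.
The upper bound comes from a theorem about panels of evaluators,
in which panels with one member give Chernov and Vovk's theorem
and panels with two members give the new bound.

The method behind our lower bound also settles the question about $M$:
there are $M$ proper $1$-mixable loss functions
for which no strategy can guarantee regret below $\ln(MN)-8$.

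We consider only mixable proper loss functions and finitely many experts.
The outcomes are binary except in the last section,
where we show that this restriction cannot be removed.

\section{Prediction with expert evaluators' advice}
\label{sec:known}

This section fixes the terminology and states the earlier results that we improve.

As in \cite{CV}, a \emph{loss function} is a map
$\lambda:[0,1]\times\{0,1\}\to[0,\infty]$,
continuous in its first argument,
such that $\lambda(\gamma,0)$ and $\lambda(\gamma,1)$
are both finite for some $\gamma$ and are never both infinite.
It is \emph{proper} if, for each $\pi\in[0,1]$,
the expression $\pi\lambda(\gamma,1)+(1-\pi)\lambda(\gamma,0)$
attains its minimum at $\gamma=\pi$.
(Throughout, $0\cdot\infty:=0$.)
It is \emph{$\eta$-mixable}, where $\eta>0$, if the set
\begin{equation}\label{eq:set}
  \bigl\{(x,y)\in(0,1]^2 \bigm|
  \exists\gamma:\ x\le\e^{-\eta\lambda(\gamma,0)},\ y\le\e^{-\eta\lambda(\gamma,1)}\bigr\}
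\end{equation}
is convex.

\begin{protocol}{Prediction with expert evaluators' advice}
FOR $t=1,2,\dots$:\\
\ind Each Expert $n\in\{1,\ldots,N\}$ reveals $\gamma^n_t\in[0,1]$, $\eta^n_t>0$,\\
\ind\ind and a proper $\eta^n_t$-mixable loss function $\lambda^n_t$.\\
\ind Learner chooses $\pi_t\in[0,1]$.\\
\ind Reality chooses $\omega_t\in\{0,1\}$.\\
END FOR
\end{protocol}

\begin{theorem}[Chernov and Vovk {\cite[Theorem 2]{CV}}]\label{thm:CV}
  Learner can ensure that, for all $T$ and $n$,
  \begin{equation}\label{eq:CV}
    \sum_{t=1}^T\eta^n_t\lambda^n_t(\pi_t,\omega_t)
    \le
    \sum_{t=1}^T\eta^n_t\lambda^n_t(\gamma^n_t,\omega_t)+\ln N.
  \end{equation}
\end{theorem}

We call the experts \emph{secretive} if they reveal only their predictions.
For this case Liu, Luo, and Ratliff \cite[Theorem 1.2]{LLR}
give a randomized strategy whose expected regret
under every proper $\eta$-mixable loss function is
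\begin{equation}\label{eq:LLR}
  \tilde O\bigl(T^{1/3}(\ln N)^{2/3}/\eta\bigr),
\end{equation}
where $\tilde O$ hides powers of $\ln T$.
Their Theorem 1.3 is a lower bound of order $T^{1/3}/\eta$ for $N=2$.
They also combine (\ref{eq:LLR}) with guarantees for finite families of loss functions,
including non-mixable ones, which we do not treat.
Okoroafor \cite{Oko} obtained the rate $\tilde O(T^{1/3}(\ln N)^{2/3})$
for the stronger notion of swap regret
and the smaller class of convex Lipschitz proper loss functions.
Some assumption beyond properness is needed:
for the class of all bounded proper scoring rules, continuous or not,
the regret can be linear in $T$ \cite[Theorem 1.1]{LLR}.

\section{Proper scoring rules and their profiles}
\label{sec:profiles}

For each \emph{threshold} $c\in(0,1)$ put
\begin{equation}\label{eq:elementary}
  \ell_c(\gamma,\omega):=(1-c)\omega+(c-\omega)\III_{\{c<\gamma\}}.
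\end{equation}
Thus a prediction above $c$ costs $c$ when the outcome is $0$,
a prediction not above $c$ costs $1-c$ when the outcome is $1$,
and otherwise there is no cost.
If $\omega$ has mean $q$, the expectation of $\ell_c(\gamma,\omega)$ is smallest at $\gamma=q$.

Let $\nu$ be the measure $\dd c/(c(1-c))$ on $(0,1)$.
A \emph{profile} is a Borel function $m:(0,1)\to[0,1]$.
It defines $\lambda_m(\gamma,\omega):=\int m(c)\ell_c(\gamma,\omega)\,\nu(\dd c)$; explicitly,
\[
  \lambda_m(\gamma,0)=\int_0^\gamma\frac{m(c)}{1-c}\,\dd c,
  \qquad
  \lambda_m(\gamma,1)=\int_\gamma^1\frac{m(c)}{c}\,\dd c.
\]
The profile $1$ gives the log loss function $\lambda_1$,
the profile $4c(1-c)$ gives twice the square loss function,
and the profile $0$ describes a sleeping evaluator.

The next lemma is known.
It combines Schervish's representation \cite{Sch}
with the curvature criterion for mixability \cite{HKW,vERW};
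see also \cite[Lemma 2.1]{LLR}.
We include a proof since we make no smoothness assumptions.

\begin{lemma}\label{lem:profile}
  A loss function $\lambda$ is proper and $\eta$-mixable if and only if
  $\eta\lambda(\gamma,\omega)=b_\omega+\lambda_m(\gamma,\omega)$
  for some profile $m$ and some $b_0,b_1\in[0,\infty)$.
\end{lemma}
\begin{proof}
  We may assume $\eta=1$.
  Write $X(\gamma):=\e^{-\lambda(\gamma,0)}$ and $Y(\gamma):=\e^{-\lambda(\gamma,1)}$.

  Suppose $\lambda$ has the stated form.
  It inherits properness from the $\ell_c$.
  Almost everywhere $Y'=-\rho X'$, where $\rho:=(1-\gamma)Y/(\gamma X)$
  and $(\ln\rho)'=-(1-m)/(\gamma(1-\gamma))\le0$.
  As $X$ and $\rho$ are both non-increasing,
  the curve $(X,Y)$ is the graph of a concave decreasing function,
  and so (\ref{eq:set}) is convex.

  Conversely, let $\lambda$ be proper and $1$-mixable.
  Properness makes it finite on $(0,1)$.
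  For $0<\pi<\gamma<1$ set $A:=\lambda(\pi,1)-\lambda(\gamma,1)$
  and $B:=\lambda(\gamma,0)-\lambda(\pi,0)$.
  Properness at $\pi$ and at $\gamma$ gives
  \begin{equation}\label{eq:sandwich}
    \frac{\pi}{1-\pi}A\le B\le\frac{\gamma}{1-\gamma}A,
    \quad\text{and hence}\quad A\ge0.
  \end{equation}
  The point $(X(\pi),Y(\pi))$ maximizes $(1-\pi)\ln x+\pi\ln y$
  over the convex set (\ref{eq:set}).
  The first-order condition says that, for all $\pi,\gamma\in(0,1)$,
  \begin{equation}\label{eq:exact}
    \pi\e^{\lambda(\pi,1)-\lambda(\gamma,1)}
    +(1-\pi)\e^{\lambda(\pi,0)-\lambda(\gamma,0)}\le1.
  \end{equation}
  In terms of $\bar\lambda:=\lambda_1-\lambda$ the left-hand side is
  $\gamma\e^{\bar\lambda(\gamma,1)-\bar\lambda(\pi,1)}
  +(1-\gamma)\e^{\bar\lambda(\gamma,0)-\bar\lambda(\pi,0)}$.
  By Jensen's inequality, $\bar\lambda$ satisfies the properness inequalities on $(0,1)$.
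  Applying (\ref{eq:sandwich}) to $\bar\lambda$ we get $A\le\ln(\gamma/\pi)$.
  So $\lambda(\cdot,1)$ is locally Lipschitz on $(0,1)$,
  with derivative $-m(c)/c$ for a profile $m$.
  By (\ref{eq:sandwich}), $\lambda(\cdot,0)$ is locally Lipschitz with derivative $m(c)/(1-c)$.
  Continuity extends the representation to the endpoints.
\end{proof}

The constants $b_\omega$ do not affect regrets.
Announcing a pair $(\eta,\lambda)$ is therefore the same as announcing a profile.

\section{Prediction with panels' advice}
\label{sec:panels}

In our general protocol the evaluators are grouped into $N$ \emph{panels},
Panel $n$ having $J_n$ members.

\begin{protocol}{Prediction with panels' advice}
FOR $t=1,2,\dots$:\\
\ind Each Member $j\in\{1,\ldots,J_n\}$ of each Panel $n\in\{1,\ldots,N\}$\\
\ind\ind reveals $\gamma^{n,j}_t\in[0,1]$ and a profile $m^{n,j}_t$.\\
\ind Learner chooses $\pi_t\in[0,1]$.\\
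\ind Reality chooses $\omega_t\in\{0,1\}$.\\
END FOR
\end{protocol}

After the game a panel may decide, separately for each threshold,
which of its members speaks for it.
Formally, a \emph{splice} of Panel $n$ is a tuple $g=(g_1,\ldots,g_{J_n})$
of profiles whose sum is identically $1$.
The losses of Learner and of the panel under this splice are
\[
  L^{(n,g)}_T:=\sum_{t=1}^T\sum_{j=1}^{J_n}\lambda_{g_jm^{n,j}_t}(\pi_t,\omega_t),
  \qquad
  L^{n,g}_T:=\sum_{t=1}^T\sum_{j=1}^{J_n}\lambda_{g_jm^{n,j}_t}(\gamma^{n,j}_t,\omega_t).
\]

Our main result bounds the regret under all splices.

\begin{theorem}\label{thm:main}
  Let $p^1,\ldots,p^N$ be positive weights summing to $1$.
  Learner has a deterministic strategy in the game of prediction with panels' advice
  such that, for all $T$, all $n$, and all splices $g$ of Panel $n$,
  \begin{equation}\label{eq:main}
    L^{(n,g)}_T\le L^{n,g}_T+\ln\frac{1}{p^n}+10\,T^{1/3}(\log_2J_n)^{2/3}.
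  \end{equation}
\end{theorem}
\noindent
Section \ref{sec:proof} contains the strategy and the proof.
If $p^n=1/N$ and $J_n=1$ for all $n$,
the last term vanishes and we recover Theorem \ref{thm:CV}.
Panels of size two give the following.

\begin{corollary}\label{cor:main}
  Against $N$ secretive experts, Learner has a deterministic strategy such that
  \begin{equation}\label{eq:secret}
    \sum_{t=1}^T\lambda(\pi_t,\omega_t)
    \le
    \sum_{t=1}^T\lambda(\gamma^n_t,\omega_t)+\frac{\ln N+10\,T^{1/3}}{\eta}
  \end{equation}
  for all $T$, all $n$, all $\eta>0$, and all proper $\eta$-mixable loss functions $\lambda$.
\end{corollary}
\begin{proof}
  Let Panel $n$ have weight $1/N$ and two members.
  Both predict $\gamma^n_t$;
  the first always announces the profile $1$ and the second the profile $0$.
  Given $\eta$ and $\lambda$, take $m$ from Lemma \ref{lem:profile}
  and apply (\ref{eq:main}) to $g:=(m,1-m)$.
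\end{proof}

\section{Prediction with secretive evaluators' advice}
\label{sec:special}

Other choices of panels give refinements of Corollary \ref{cor:main}.
The first shows that protection against secret loss functions
can be added to Theorem \ref{thm:CV} at an arbitrarily small cost.

\begin{corollary}\label{cor:both}
  Let $\epsilon\in(0,1)$.
  In the game of prediction with expert evaluators' advice,
  a single strategy guarantees (\ref{eq:CV}) with $\ln(N/(1-\epsilon))$ in place of $\ln N$
  and (\ref{eq:secret}) with $\ln(N/\epsilon)$ in place of $\ln N$.
\end{corollary}
\begin{proof}
  Give weight $\epsilon/N$ to each panel from the proof of Corollary \ref{cor:main},
  and make each expert evaluator a further one-member panel of weight $(1-\epsilon)/N$.
\end{proof}

\subsection*{Evaluators who change their minds}

A secret loss function may also change at secret times.

\begin{corollary}\label{cor:switch}
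  Let $T$ and $k$ be given.
  Learner has a strategy such that
  \[
    \sum_{t=1}^T\lambda_{m_t}(\pi_t,\omega_t)
    \le
    \sum_{t=1}^T\lambda_{m_t}(\gamma^n_t,\omega_t)
    +\ln N+10\,T^{1/3}(1+k\log_2T)^{2/3}
  \]
  for all $n$ and all sequences of profiles $m_1,\ldots,m_T$ with at most $k$ changes.
\end{corollary}
\begin{proof}
  The members of Panel $n$ are the sequences $j\in\{0,1\}^T$ with at most $k$ changes;
  there are at most $2T^k$ of them.
  At step $t$, Member $j$ predicts $\gamma^n_t$ and announces the constant profile $j_t$.
  Let $g(c)$ be the distribution of the sequence $(\III_{\{V<m_t(c)\}})_{t=1}^T$,
  where $V$ is uniform on $[0,1]$.
  Then $\sum_jg_j(c)j_t=m_t(c)$, and (\ref{eq:main}) applies with $p^n=1/N$.
\end{proof}

\subsection*{A simple example}

Suppose that $\ln N=\sqrt T$.
For one known $1$-mixable loss function, Theorem \ref{thm:CV} gives regret $\sqrt T$.
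For all proper $1$-mixable loss functions together,
(\ref{eq:LLR}) gives $\tilde O(T^{2/3})$,
whereas (\ref{eq:secret}) gives $(1+o(1))\sqrt T$.
At the other extreme, when $N$ is fixed,
(\ref{eq:secret}) closes the logarithmic gap between the two bounds of \cite{LLR}.

\section{Optimality of the bounds}
\label{sec:optimal}

The lower bounds of this paper hold even if Learner randomizes,
in which case ``regret'' means expected regret.
The moves of his opponents can be fixed before the game,
and the expert or panel to which he is compared has a finite loss.

\begin{theorem}\label{thm:lower}
  Let $N,J\ge2$ and $T\ge64\log_2\max(N,J)$.
  Against any strategy for Learner, Reality and $N$ panels of size $J$ can force
  \[
    L^{(n,g)}_T-L^{n,g}_T\ge\ln N-2+\frac{1}{80}\,T^{1/3}(\log_2J)^{2/3}
  \]
  for some $n$ and $g$.
  Moreover, Reality and $N$ secretive experts can force
  regret at least $\ln N-2+T^{1/3}/80$
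  against some expert under some proper $1$-mixable loss function.
\end{theorem}

Thus the minimax regret against secretive experts is $\ln N+\Theta(T^{1/3})$
as $T\to\infty$, uniformly in $2\le N\le2^{T/64}$.
Some upper limit on $N$ is necessary here,
because the constant prediction $1/2$ has regret at most $T\ln2$ under every $\lambda_m$.

\subsection*{Multiobjective prediction with expert advice}

Suppose now that $M$ proper $1$-mixable loss functions are known in advance.
Theorem \ref{thm:CV}, applied to the $MN$ pairs of an expert and a loss function,
bounds all regrets by $\ln(MN)$.
The optimality of this dependence on $M$ was left open in \cite[Section 5]{CV}.
The construction in \cite{LLR} already indicates growth of order $\ln M$.
We show that the bound is exact up to an additive constant.

\begin{theorem}\label{thm:multi}
  For all $M,N\ge2$ there exist $M$ proper $1$-mixable loss functions
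  such that, for all sufficiently large $T$ and against any strategy for Learner,
  Reality and $N$ experts can force regret at least $\ln(MN)-8$ at step $T$
  against one of the experts under one of these loss functions.
\end{theorem}
\noindent
Both theorems are proved in Section \ref{sec:duels}.

\section{Defensive forecasting for panels and the proof of Theorem \ref{thm:main}}
\label{sec:proof}

The strategy has two levels.
Inside each panel, at each threshold,
the members are weighted exponentially with a small learning rate.
The panels are then merged by defensive forecasting, as in \cite{CV,CKZV}.
The idea of working threshold by threshold
and offsetting second-order terms by the gain from properness,
so that a step costs only the square of the learning rate, appears in \cite{LLR}.
There the small learning rate also governs the choice among the experts,
which produces the factor $(\ln N)^{2/3}$.
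We exponentiate an integral over the thresholds instead of integrating exponentials,
and Lemma \ref{lem:key} below then allows us to merge the panels with learning rate $1$.

\subsection*{The algorithm}

Consider one panel and omit its index $n$.
Define the learning rates
\[
  \kappa_t:=\frac38\Bigl(\frac{\log_2J}{t}\Bigr)^{1/3},
  \qquad
  \zeta_t(c):=\frac{\kappa_t}{\sqrt{\min(c,1-c)}},
\]
and, for $R\in\mathbb{R}^J$, the potential
\[
  \Phi_\zeta(R):=\frac1\zeta\ln\Bigl(\frac1J\sum_{j=1}^J\e^{\zeta R^j}\Bigr).
\]
When $J=1$, so that $\zeta=0$, we read $\Phi_\zeta(R)$ as $R^1$ and $(\ln J)/\zeta$ as $0$.
The members' regrets at threshold $c$ form the vectors $r_t$ and $R_t$ given by
\[
  r^j_t(c,\pi,\omega):=m^j_t(c)\bigl(\ell_c(\pi,\omega)-\ell_c(\gamma^j_t,\omega)\bigr),
  \qquad
  R_t(c):=\sum_{s=1}^tr_s(c,\pi_s,\omega_s).
\]
For $\pi\in[0,1]$ put
\[
  \Delta_t(c,\pi,\omega):=
  \Phi_{\zeta_t(c)}\bigl(R_{t-1}(c)+r_t(c,\pi,\omega)\bigr)
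  -\Phi_{\zeta_t(c)}\bigl(R_{t-1}(c)\bigr),
\]
and for $\pi\in(0,1)$ put
\begin{equation}\label{eq:F}
  F_t(\pi,\omega):=\exp\Bigl(\int\Delta_t(c,\pi,\omega)\,\nu(\dd c)-3\e\kappa_t^2\Bigr).
\end{equation}

Since $\Delta_t\le\max_jr^j_t\le\ell_c(\pi,\omega)$,
the integral exists in $[-\infty,\infty)$.
Moving $\pi$ changes the integrand by at most $1$,
and only at the thresholds that $\pi$ crosses.
Hence $F_t(\cdot,\omega)$ is finite and continuous on $(0,1)$.
It is also monotone, because $\Phi_\zeta$ is increasing in each coordinate
and $\ell_c(\cdot,\omega)$ is monotone in a direction that depends only on $\omega$.
We define $F_t(0,\omega)$ and $F_t(1,\omega)$ as its limits in $[0,\infty]$.
The function $F_t$ of Panel $n$ is denoted $F^n_t$.

\begin{protocol}{Defensive forecasting algorithm for panels}
$Q^n_0:=1$ for all $n$.\\
FOR $t=1,2,\dots$:\\
\ind Using the panels' moves, form
  $f_t(\pi,\omega):=\sum_np^nQ^n_{t-1}\bigl(F^n_t(\pi,\omega)-1\bigr)$.\\
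\ind IF $f_t(0,1)\le0$, output $\pi_t:=0$;\\
\ind ELSE IF $f_t(1,0)\le0$, output $\pi_t:=1$;\\
\ind ELSE output a solution $\pi_t\in(0,1)$ of $f_t(\pi,0)=f_t(\pi,1)$.\\
\ind Observe $\omega_t$ and set $Q^n_t:=Q^n_{t-1}F^n_t(\pi_t,\omega_t)$ for all $n$.\\
END FOR
\end{protocol}

\subsection*{Reductions}

We first derive the theorem from the following lemma,
which says that each $Q^n$ is a game-theoretic supermartingale.

\begin{lemma}\label{lem:super}
  For all $t$ and all $\pi\in(0,1)$, we have $\pi F_t(\pi,1)+(1-\pi)F_t(\pi,0)\le1$.
\end{lemma}

The first step is the usual argument of defensive forecasting \cite[Lemma 1]{CV}.
Letting $\pi$ tend to $0$ and to $1$ in Lemma \ref{lem:super}
gives $f_t(0,0)\le0$ and $f_t(1,1)\le0$.
In the third branch of the algorithm, therefore,
$f_t(\pi,1)-f_t(\pi,0)$ is positive near $0$ and negative near $1$, and so has a root.
At this root the common value of $f_t(\pi,0)$ and $f_t(\pi,1)$ is non-positive,
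again by Lemma \ref{lem:super}.
So in every branch $f_t(\pi_t,\omega)\le0$ for both outcomes.
Consequently $\sum_np^nQ^n_t$ never increases, and
\begin{equation}\label{eq:Q}
  Q^n_t\le1/p^n\quad\text{for all $t$ and $n$}.
\end{equation}

Now fix $T$, $n$, and $g$.
We may assume $L^{n,g}_T<\infty$.
Put $G_t(c):=\sum_{s=1}^t\Delta_s(c,\pi_s,\omega_s)$.
We use two standard properties of the potential (see, e.g., \cite{CBL}):
$\Phi_\zeta(R)$ is non-decreasing in $\zeta$, by the power mean inequality,
and $\Phi_\zeta(R)\ge\max_jR^j-(\ln J)/\zeta$.
Since $\zeta_t$ is non-increasing in $t$,
the first property gives $G_{t-1}\ge\Phi_{\zeta_t}(R_{t-1})$ by induction.
The second then gives, for all $t\le T$ and $\pi\in[0,1]$,
\begin{equation}\label{eq:hedge}
  G_{t-1}(c)+\Delta_t(c,\pi,\omega_t)
  \ge
  \sum_jg_j(c)\bigl(R^j_{t-1}(c)+r^j_t(c,\pi,\omega_t)\bigr)-\frac{\ln J}{\zeta_T(c)}.
\end{equation}
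Although $\nu$ is infinite,
$\int\sqrt{\min(c,1-c)}\,\nu(\dd c)=4\ln(1+\sqrt2)$, and so
\begin{equation}\label{eq:cost1}
  \int\frac{\ln J}{\zeta_T}\,\dd\nu\le6.52\,T^{1/3}(\log_2J)^{2/3}.
\end{equation}
Thus the right-hand side of (\ref{eq:hedge}) is at least $-H(c)$, where
\[
  H(c):=\sum_{t=1}^T\sum_jg_j(c)m^j_t(c)\ell_c(\gamma^j_t,\omega_t)+\frac{\ln J}{\zeta_T(c)}
\]
is $\nu$-integrable.

We claim that, for $t\le T$, the function $G_t$ is $\nu$-integrable and
\begin{equation}\label{eq:claim}
  Q^n_t\ge\exp\Bigl(\int G_t\,\dd\nu-3\e\sum_{s=1}^t\kappa_s^2\Bigr).
\end{equation}
This holds for $t=0$; assume it for $t-1$.
The functions $\Delta_t(\cdot,\pi,\omega_t)$
have the common integrable lower bound $-H-G_{t-1}$.
As $\pi$ tends to an endpoint of $[0,1]$,
they converge pointwise to the function corresponding to that endpoint.
By Fatou's lemma, (\ref{eq:F}) with $\omega=\omega_t$
remains true at the endpoints with $\ge$ in place of equality.
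This proves (\ref{eq:claim}).
Integrability of $G_t$ follows from (\ref{eq:claim}), (\ref{eq:Q}), and $G_t\ge-H$.

Finally, integrate (\ref{eq:hedge}) with $t=T$ and $\pi=\pi_T$.
By (\ref{eq:claim}) and (\ref{eq:Q}),
\[
  L^{(n,g)}_T-L^{n,g}_T
  \le
  \ln\frac1{p^n}+3\e\sum_{t=1}^T\kappa_t^2+\int\frac{\ln J}{\zeta_T}\,\dd\nu.
\]
As $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$ and $81\e/64<3.45$,
the middle term is at most $3.45\,T^{1/3}(\log_2J)^{2/3}$.
Together with (\ref{eq:cost1}) this gives (\ref{eq:main}).
It remains to prove Lemma \ref{lem:super}.

\subsection*{A perturbed mixability inequality}

Theorem \ref{thm:CV} rests on inequality (\ref{eq:exact}).
We need a version of it in which the two outcomes are scored
by slightly different profiles $\alpha$ and $\beta$.
The point is that a discrepancy of order $\kappa$ costs only $O(\kappa^2)$,
however far apart the two predictions are.

\begin{lemma}\label{lem:key}
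  Let $\kappa\ge0$ and $\zeta(c):=\kappa/\sqrt{\min(c,1-c)}$.
  Let $\alpha$ and $\beta$ be profiles such that, at every point,
  \begin{equation}\label{eq:odds}
    \beta\le\alpha,\qquad\alpha(1-\beta)\le\e^{\zeta}\beta(1-\alpha).
  \end{equation}
  For $0<a\le b<1$ set
  \[
    Z(a,b):=a\exp\Bigl(\int_a^b\frac{\alpha(c)}{c}\,\dd c\Bigr)
    +(1-a)\exp\Bigl(-\int_a^b\frac{\beta(c)}{1-c}\,\dd c\Bigr).
  \]
  Then $Z(a,b)\le1+\e\kappa^2$ if $1/2\notin(a,b)$,
  and $Z(a,b)\le(1+\e\kappa^2)^2$ in all cases.
\end{lemma}
\begin{proof}
  Put $U(c):=\int_a^c\frac{1-\alpha(s)}{s}\,\dd s$
  and $V(c):=\int_a^c\frac{1-\beta(s)}{1-s}\,\dd s$.
  Rewriting each of the two summands, we have
  \begin{equation}\label{eq:UV}
    Z(a,c)=c\,\e^{-U(c)}+(1-c)\e^{V(c)}.
  \end{equation}

  \emph{Case 1: $b\le1/2$.}
  The function $z(c):=Z(a,c)$ is absolutely continuous on $[a,b]$,
  satisfies $z(a)=1$, and almost everywhere
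  \[
    z'=\alpha\e^{-U}-\beta\e^{V}\le\alpha\e^{-U}-\beta.
  \]
  Let $c^*$ be the largest $c\in[a,b]$ with $U(c)\le\zeta(c)$;
  it exists since $U(a)=0$.
  Conditions (\ref{eq:odds}) imply $\alpha\le\e^\zeta\beta$,
  so $z'\le0$ to the right of $c^*$.
  For $c\le\kappa^2$ we use the bound $z'\le1$.
  For $\kappa^2<c\le c^*$ we have $\zeta(c)\le1$, and so
  \[
    z'\le\alpha-\beta=\alpha(1-\beta)-\beta(1-\alpha)
    \le(\e^\zeta-1)(1-\alpha)
    \le(\e-1)\zeta\,c\,U'
    \le(\e-1)\kappa\sqrt{c^*}\,U'.
  \]
  Integrating and using $U(c^*)\le\kappa/\sqrt{c^*}$, we obtain
  \[
    z(b)\le1+\kappa^2+(\e-1)\kappa\sqrt{c^*}\,U(c^*)\le1+\e\kappa^2.
  \]

  \emph{Case 2: $a\ge1/2$.}
  The profiles $\tilde\alpha(c):=1-\beta(1-c)$ and $\tilde\beta(c):=1-\alpha(1-c)$
  also satisfy (\ref{eq:odds}).
  By (\ref{eq:UV}), the function $\tilde Z$ built from them
  satisfies $\tilde Z(1-b,1-a)=Z(a,b)$.
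  So Case 1 applies.

  \emph{Case 3: $a<1/2<b$.}
  Let $x$ and $y$ be the two summands of $Z(a,1/2)$,
  and let $x'$ and $y'$ be those of $Z(1/2,b)$.
  Then $x\le1/2\le y$ by (\ref{eq:UV}), and $x'\ge1/2\ge y'$ by definition.
  Hence $(x-y)(x'-y')\le0$, which gives
  \[
    Z(a,b)=2xx'+2yy'\le(x+y)(x'+y')=Z(a,1/2)\,Z(1/2,b).
  \]
  The first two cases bound the two factors.
\end{proof}

\subsection*{Proof of the supermartingale property}

We now prove Lemma \ref{lem:super}.
Fix $t$ and $\pi\in(0,1)$, and omit the index $t$.
Write $F(\pi,\omega)=F_-(\omega)F_+(\omega)\e^{-3\e\kappa^2}$,
where $F_-$ and $F_+$ are the exponentials
of the integrals of $\Delta$ over $(0,\pi)$ and $(\pi,1)$, respectively.
Both are finite.
Let $\EE_\pi$ denote expectation over an outcome $\omega$ with mean $\pi$.

Take $c>\pi$.
By (\ref{eq:elementary}), $r^j(c,\pi,\omega)=a_j(\omega-c)$,
where $a_j:=m^j(c)\III_{\{c<\gamma^j\}}\in[0,1]$.
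Therefore $\Delta(c,\pi,\omega)=\Lambda(\omega-c)$, where
\[
  \Lambda(s):=\Phi_{\zeta(c)}\bigl(R_{t-1}(c)+s(a_1,\ldots,a_J)\bigr)
  -\Phi_{\zeta(c)}\bigl(R_{t-1}(c)\bigr).
\]
The derivative $\mu(s):=\Lambda'(s)$ is the mean of $a_j$
under the weights proportional to $\exp(\zeta(c)(R^j_{t-1}(c)+sa_j))$,
and $\mu'(s)$ is $\zeta(c)$ times the corresponding variance.
Since $a_j\in[0,1]$,
\[
  0\le\mu'\le\zeta(c)\,\mu(1-\mu).
\]
So either $\mu$ is identically $0$ or identically $1$,
or $\ln(\mu/(1-\mu))$ is non-decreasing and Lipschitz with constant $\zeta(c)$.
Define
\[
  \alpha(c):=\frac{\Lambda(1-c)}{1-c},\qquad\beta(c):=-\frac{\Lambda(-c)}{c}.
\]
By the mean value theorem, $\alpha(c)=\mu(s_1)$ and $\beta(c)=\mu(s_0)$
for some $-c\le s_0\le0\le s_1\le1-c$.
As $0\le s_1-s_0\le1$, conditions (\ref{eq:odds}) hold.
For $c\le\pi$ set $\alpha(c):=\beta(c):=0$.

With these definitions,
\[
  F_+(1)=\exp\Bigl(\int_\pi^1\frac{\alpha(c)}{c}\,\dd c\Bigr)
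  \ge1\ge
  \exp\Bigl(-\int_\pi^1\frac{\beta(c)}{1-c}\,\dd c\Bigr)=F_+(0),
\]
and $\EE_\pi F_+=\lim_{b\to1}Z(\pi,b)$.
By Lemma \ref{lem:key}, $\EE_\pi F_+$ is at most $(1+\e\kappa^2)^2$,
and at most $1+\e\kappa^2$ if $\pi\ge1/2$.

The reflection $x\mapsto1-x$ of thresholds, predictions, and outcomes
preserves $\nu$ and $\zeta$, and it preserves $\ell_c(\gamma,\omega)$ for $c\ne\gamma$.
Hence $F_-(1)\le F_-(0)$,
and $\EE_\pi F_-$ is at most $(1+\e\kappa^2)^2$,
and at most $1+\e\kappa^2$ if $\pi\le1/2$.
Being monotone in $\omega$ in opposite directions,
$F_-$ and $F_+$ have non-positive covariance.
Therefore
\[
  \EE_\pi(F_-F_+)\le\EE_\pi F_-\,\EE_\pi F_+\le(1+\e\kappa^2)^3\le\e^{3\e\kappa^2}.
\]
This proves Lemma \ref{lem:super}, and with it Theorem \ref{thm:main}.
\qed

\subsection*{Two simple special cases}

For a one-member panel, (\ref{eq:F}) is the exponential of the one-step regret,
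and $Q^n$ is the supermartingale of \cite{CV}.
For the panels of Corollary \ref{cor:main},
the potential is $\zeta^{-1}\ln((1+\e^{\zeta R})/2)$,
where $R$ is the regret against Expert $n$ at threshold $c$.
This is a smoothed version of $\max(R,0)$,
and $\int\max(R,0)\,\dd\nu$ is the regret under the least favourable profile.
After $t$ steps $R$ is a piecewise affine function of $c$ with at most $2t+1$ pieces,
so evaluating $f_t$ amounts to computing $N$ explicit one-dimensional integrals.

\section{Duels and the proofs of Theorems \ref{thm:lower} and \ref{thm:multi}}
\label{sec:duels}

We let the experts and Reality play at random, ignoring Learner's moves,
and bound from below the expected regret
against a random expert under random profiles.
Some realization then gives at least the same regret.
Letting two experts disagree on many short disjoint intervals
is the device used in \cite{LLR} for $N=2$.

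\subsection*{The random play}

Let $N':=\lfloor N/2\rfloor\ge N/3$.
Label the experts $(i,\tau)$, with \emph{index} $i\in\{1,\ldots,N'\}$
and \emph{type} $\tau\in\{0,1\}$;
if $N$ is odd, the spare expert copies one of the others.
Choose $i^*$ uniformly from $\{1,\ldots,N'\}$.

The first stage lasts $T_1:=\lceil8\ln N\rceil$ steps.
At each step and for each $i$, independently,
the two experts with index $i$ make a common prediction drawn uniformly from $\{0,1/2\}$.
The outcome is drawn with mean equal to the prediction of the experts with index $i^*$.

For the second stage, divide $[1/2,3/4)$ into $B$ \emph{cells} of length $h:=1/(4B)$.
The stage consists of a bounded number of \emph{duels}, each lasting $S$ steps.
A duel has a cell $[q_0,q_1)$ and a random \emph{result} $\sigma\in\{0,1\}$.
During the duel the experts of type $\tau$ predict $q_\tau$,
and the outcomes are drawn independently with mean $q_\sigma$.
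The results of the earlier duels determine whether there is another duel and what its cell is.
After the last duel, up to step $T$,
all experts predict $1/2$ and the outcomes are fair coin tosses.

The results of all duels are drawn before the game, independently of the first stage,
together with a type $\tau^*$ and profiles $m_1,\ldots,m_T$.
Each $m_t$ equals $1$ on $(0,1/2)$.
On the cell of a duel, either $m_t=0$ throughout the duel or $m_t=1$ throughout the duel.
In the latter case we say that the duel \emph{counts}.
Let $K$ be the number of duels that count.

\begin{lemma}\label{lem:duels}
  Suppose that
  (a) every duel that counts has result $\tau^*$, and
  (b) given the earlier results and given that a duel counts, its result is uniform on $\{0,1\}$.
  Then the predictions $\gamma^*_t$ of Expert $(i^*,\tau^*)$ satisfy
  \[
    \EE\sum_{t=1}^T\bigl(\lambda_{m_t}(\pi_t,\omega_t)-\lambda_{m_t}(\gamma^*_t,\omega_t)\bigr)
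    \ge\ln\frac{N}{4.5}+\bigl(\ln2-\e^{-Sh^2/2}\bigr)\EE K.
  \]
\end{lemma}
\begin{proof}
  Conditioning on Learner's random choices, we may assume that he is deterministic.
  The expert's loss at each step is almost surely at most $\ln4$.

  Condition on all hidden variables and on all moves preceding $\omega_t$,
  and let $q$ be the conditional mean of $\omega_t$.
  By (a), $\gamma^*_t=q$ except possibly in duels that do not count,
  and in those $m_t$ vanishes between $\gamma^*_t$ and $q$.
  So each threshold at each step makes a non-negative contribution
  to the conditional expected regret.
  We keep only the thresholds in $(0,1/2)$ during the first stage
  and the thresholds in the cell during each duel that counts.
  What is kept is the log loss regret
  of Learner's predictions clipped to $[0,1/2]$ or to $[q_0,q_1]$, respectively.

  We now use a standard fact from universal coding.
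  Let $\vartheta$ be uniform on a set of size $d$,
  and let a block of outcomes have distribution $P_\vartheta$.
  A forecaster who does not see $\vartheta$ defines a distribution $P'$ on blocks,
  and his log loss regret is $\ln(P_\vartheta/P')$.
  By Gibbs's inequality its expectation is smallest
  when $P'$ is the average of the $d$ distributions.
  The expected regret is therefore at least
  \begin{equation}\label{eq:information}
    \ln d-\EE\ln\sum_{\vartheta'}\frac{P_{\vartheta'}}{P_\vartheta},
  \end{equation}
  where the subtracted term is the conditional entropy of $\vartheta$ given the block.

  In the first stage apply this with $\vartheta=i^*$, given the experts' predictions.
  At each step an index $i\ne i^*$ is refuted with probability $1/8$,
  by predicting $0$ when the outcome is $1$.
  The conditional entropy is at most the expected logarithm of the number of unrefuted indices,
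  hence at most $\ln(1+N'(7/8)^{T_1})\le\ln1.5$.
  So this stage contributes at least $\ln(N/4.5)$.

  In a duel, condition on the earlier play, on the earlier results,
  and on the event that the duel counts.
  Given the earlier results, the earlier play carries no further information
  about the hidden variables of the second stage.
  So $\sigma$ is uniform by (b), and (\ref{eq:information}) applies with $\vartheta=\sigma$.
  Since $\ln(1+x)\le\sqrt x$, the subtracted term is at most
  \[
    \EE\sqrt{P_{1-\sigma}/P_\sigma}
    =\Bigl(\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}\Bigr)^S
    \le(1-h^2)^{S/2}\le\e^{-Sh^2/2}.
  \]
  Summing over the duels completes the proof.
\end{proof}

\subsection*{Independent duels: proof of Theorem \ref{thm:lower}}

Put $k:=\lfloor\log_2J\rfloor$, $B:=\lfloor\frac14(T/k)^{1/3}\rfloor\ge1$, and $S:=32B^2$.
The second stage has $k$ epochs, each consisting of one duel on every cell.
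There is enough time, as $T_1\le T/2$ and $kBS\le T/2$.
We attach the first stage to the first epoch and the final steps to the last epoch.
The type $\tau^*$ and all results are independent fair bits.

Turn every expert into a panel whose members all repeat his predictions.
The panel has a member for each $A\subseteq\{1,\ldots,k\}$
(any remaining members play no role).
In epoch $l$ this member's profile is $1$ on $(0,1/2)$ and $\III_{\{l\in A\}}$ on $[1/2,1)$.
On each cell, the splice $g$ gives all the weight to the set $A$ of epochs
in which the duel on that cell has result $\tau^*$.
Outside the cells it gives all the weight to $A=\emptyset$.

For the resulting profiles $m_t=\sum_jg_jm^j_t$,
a duel counts exactly when its result is $\tau^*$.
So (a) and (b) hold, and $\EE K=kB/2$.
We have $Sh^2/2=1$, $B\ge\frac18(T/k)^{1/3}$, and $k\ge\frac12\log_2J$.
By Lemma \ref{lem:duels}, the expected regret is at least
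\[
  \ln\frac{N}{4.5}+\frac{\ln2-\e^{-1}}{16}\,k^{2/3}T^{1/3}
  \ge\ln N-2+\frac1{80}\,T^{1/3}(\log_2J)^{2/3}.
\]
For $J=2$ there is only one epoch, so $m_t$ does not depend on $t$.
By Lemma \ref{lem:profile}, this gives the second statement of the theorem.
\qed

\subsection*{A knockout tournament: proof of Theorem \ref{thm:multi}}

Put $k:=\lfloor\log_2M\rfloor$ and $D:=2^{k-1}$.
Introduce $2D$ \emph{players}, $D$ of type $0$ and $D$ of type $1$.
Take $B:=D^2$ cells, one for each pair of players of different types.
The profile $m^z$ of player $z$ is the indicator of the union of $(0,1/2)$
and the cells of the pairs containing $z$.
Our loss functions are the $\lambda_{m^z}$,
together with any $M-2D$ further proper $1$-mixable loss functions.

Choose a player $z^*$ uniformly, let $\tau^*$ be his type, and let $m_t:=m^{z^*}$ for all $t$.
The duels form rounds $l=0,\ldots,k-1$.
All players enter round $0$, and the winners of each round enter the next.
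In round $l$ we form, by a fixed rule,
as many disjoint pairs of entrants of different types as possible.
Let $D_l$ be the number of pairs; unpaired entrants drop out.
Each pair holds a duel on its cell, the result being the type of the winner.
If $z^*$ belongs to the pair, he wins; otherwise a fair coin decides.
A duel counts exactly when $z^*$ takes part in it, so (a) holds.

Consider a duel of round $l$ preceded by $d$ duels in all.
Each participant $z$ has played and won exactly $l$ of them,
so the earlier results have probability $2^{l-d}$ given $z^*=z$.
The two participants are thus equally likely to be $z^*$, which proves (b).
It follows that every result is a fair bit given the earlier results.
By Bayes's formula, the duel counts with conditional probability $2^l/D$.
Hence $\EE K=\sum_{l<k}s_l$, where $s_l:=2^l\,\EE D_l/D$ and $s_0=1$.

We have $D_{l+1}=D_l/2-|W-D_l/2|$,
where $W$, the number of winners of type $1$,
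is conditionally binomial with parameters $D_l$ and $1/2$.
So $D_l\le D/2^l$ and $\EE D_{l+1}\ge\frac12\EE D_l-\frac12\sqrt{D/2^l}$.
In other words, $s_{l+1}\ge s_l-2^{-(k-1-l)/2}$.
Therefore
\[
  \EE K\ge k-\sum_{r=1}^\infty r2^{-r/2}=k-4-3\sqrt2\ge\log_2M-5-3\sqrt2.
\]
Since $\ln4.5+(5+3\sqrt2)\ln2<7.92$,
Lemma \ref{lem:duels} gives expected regret at least $\ln(MN)-8$
when $S$ is large enough and $T\ge T_1+2DS$.
\qed

\section{Secretive evaluators and three outcomes}
\label{sec:three}

Let the outcomes now be $0,1,2$ and the predictions be probability vectors $p=(p_0,p_1,p_2)$.
Properness and mixability are defined as before, with three coordinates in place of two.
Defensive forecasting with known loss functions extends to this setting \cite{CKZV}.
Whether a guarantee for all mixable proper loss functions extends was left open in \cite{LLR}.
Rivkin, Okoroafor, and Kim \cite{ROK} showed that with three or more outcomes
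omniprediction is possible for Lipschitz loss functions
and impossible for general bounded proper ones.
We show that in our online protocol mixability is not enough.

\begin{theorem}\label{thm:three}
  With three outcomes, for any $T$ and against any strategy for Learner,
  Reality and two secretive experts can force regret at least $T/10$
  against one of the experts under some continuous proper $1$-mixable loss function.
\end{theorem}

The proof uses the binary search that makes thresholds unlearnable online,
which \cite{LLR} applies to discontinuous loss functions.
A third outcome lets us hide a threshold inside a mixable loss function,
at the price of using extremely small probabilities.

\begin{proof}
  For $\theta\in[0,1/2]$ and $u\in[0,1]$ put
  \[
    x^\theta(u):=\bigl(1-\theta+\theta u,\ 1-\tfrac34u,\ 1+\tfrac12u\bigr).
  \]
  Let $u_\theta(p)$ maximize $\sum_\omega p_\omega\ln x^\theta_\omega(u)$ over $u\in[0,1]$.
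  If $\theta>0$ or $p_1+p_2>0$, this function of $u$ is strictly concave,
  so the maximizer is unique and is continuous in $(\theta,p)$.
  Define
  \[
    \lambda^\theta(p,\omega):=-\ln x^\theta_\omega(u_\theta(p))\ge-\ln\tfrac32.
  \]
  Adding $\ln\frac32$ would make it non-negative without affecting regrets.
  For $\theta>0$ it is continuous and proper by construction.
  It is $1$-mixable because the vectors $\e^{-\lambda^\theta(p,\cdot)}$ fill a line segment.

  For $p=(1-2\rho,\rho,\rho)$ with $\rho\le1/4$,
  the derivative in $u$ of the function being maximized is
  \[
    \frac{(1-2\rho)\theta}{1-\theta+\theta u}-\frac{3\rho}{4-3u}+\frac{\rho}{2+u}.
  \]
  It is at most $2\theta-\rho/4$ at $u=0$ and at least $\theta/2-8\rho/3$ at $u=1$.
  So, for $\theta>0$, we have $u_\theta(p)=0$ if $\rho\ge8\theta$
  and $u_\theta(p)=1$ if $\rho\le\theta/8$.

  Let the outcomes be independent and uniform on $\{1,2\}$.
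  Take a large integer $k_1>2^T$,
  and put $k_{t+1}:=k_t+2^{T-t}$ if $\omega_t=1$ and $k_{t+1}:=k_t-2^{T-t}$ if $\omega_t=2$.
  Expert 1 predicts $(1-2\rho_t,\rho_t,\rho_t)$ with $\rho_t:=8^{-k_t}$
  and uses $\lambda^\theta$ with $\theta:=8^{-k_{T+1}}$.
  Expert 2 predicts $(0,1/2,1/2)$ and uses the log loss function.
  If $\omega_t=1$ then $\rho_t\ge8\theta$, and if $\omega_t=2$ then $\rho_t\le\theta/8$.
  So Expert 1 loses $0$ in the first case and $-\ln\frac32$ in the second,
  and his expected loss per step is $-\frac12\ln\frac32<-0.202$.

  Condition on the past and on Learner's prediction $p$ at step $t$, and put $s:=p_1+p_2$.
  Learner's expected regret against Expert 2 at this step is
  $-\frac12\ln(4p_1p_2)\ge-\ln s\ge0$.
  We claim that the sum of this regret and Learner's expected $\lambda^\theta$-loss
  is at least $-0.002$.
  If $s\le2/3$, the sum is non-negative, since $\lambda^\theta\ge-\ln\frac32$.
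  On the compact set of $p$ with $s\ge2/3$,
  uniform continuity gives $|\lambda^\theta-\lambda^0|\le0.002$
  for all possible values of $\theta$, provided $k_1$ is large enough.
  With $u:=u_0(p)$, the expected $\lambda^0$-loss is
  $-\frac12\ln\bigl((1-\frac34u)(1+\frac12u)\bigr)\ge0$.
  This proves the claim.

  The two expected cumulative regrets therefore sum to at least $T/5$.
  For some sequence of outcomes, one of the two regrets is at least $T/10$.
\end{proof}

\end{document}
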